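\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Remark}[Theorem]{{\bf Remark}}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tail}{tail}

\begin{document}

\title[Truncation of the orthogonal tensor diagonalization]{Truncation of the approximate orthogonal tensor diagonalization: the sharp constant for third-order tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

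\subjclass[2020]{15A69, 65F55, 65F99}
\keywords{Tensor diagonalization, low-rank approximation, Eckart--Young theorem, Jacobi-type methods, HOSVD}

\begin{abstract}
A real tensor can be approximated by making it as diagonal as possible with orthogonal transformations and keeping the $r$ diagonal entries of largest modulus.
For third-order tensors and a globally optimal diagonalization, we prove that the error is at most $\sqrt{5/2}$ times that of the best completely orthogonal rank-$r$ approximation, for all $r$ at once.
The constant is attained for every rank $r$ and every mode size $n>r$.
For order $d\geq4$ the best constant is strictly smaller, and it tends to $\sqrt2$ as $d\to\infty$.
For every $d\geq3$ we also find all linear bounds on the squared error in terms of the squared off-norm and the squared distance to the tensors of multilinear rank at most $(r,\ldots,r)$.
Global optimality is essential. For $r\geq4$, on an open set of third-order tensors, the Jacobi-type algorithm of Begovi\'c Kova\v{c} converges to a local maximizer that loses a factor greater than $\sqrt{r/2}$, with both the identity and the HOSVD initialization.
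\end{abstract}

\maketitle

\section{Introduction}

By the Eckart--Young theorem, one singular value decomposition contains the best approximations of a matrix in all ranks. Its natural extensions to tensors are false, see e.g.\@ \cite{Kolda01,Kolda03,VNVM14}, and the question becomes how much is lost when a tensor decomposition is truncated. We ask this for the SVD-like decomposition
\begin{equation}\label{decomp}
\calA=\calS\times_1U_1\times_2U_2\cdots\times_dU_d
\end{equation}
of a tensor $\calA\in\RR^{n\times\cdots\times n}$ of order $d\geq3$, where the orthogonal matrices $U_1,\ldots,U_d$ are chosen to maximize the sum of squares of the diagonal entries of $\calS$.

Jacobi-type methods for~\eqref{decomp} were developed by Moravitz Martin and Van Loan~\cite{MMVL08} and by Begovi\'c Kova\v{c}~\cite{BK}, and the symmetric case was analyzed by Li, Usevich and Comon~\cite{LUC18,LUC19}. The paper~\cite{BK} studies convergence to stationary points. It also proposes to form a rank-$r$ approximation $\tilde\calA_r$ by keeping the $r$ diagonal entries of $\calS$ of largest modulus and setting all other entries to zero. No error bound for $\tilde\calA_r$ is given there.

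The tensor $\tilde\calA_r$ is a sum of $r$ rank-one terms whose factors are orthonormal in every mode. Let $\varepsilon_r(\calA)$ be the smallest Frobenius error of such a sum. Chen and Saad~\cite{CS09} showed that the minimum is attained and related it to the maximization of the diagonal. Algorithms for a prescribed $r$ can be found in~\cite{CS09,Yang,LWY26}. Mickelin and Karaman~\cite{MK} showed that successive rank-one deflations do not, in general, reach $\varepsilon_r(\calA)$. The standard quantitative substitute for the Eckart--Young theorem concerns the Tucker format with a full core. There, the truncated higher-order SVD (HOSVD) is within the factor $\sqrt d$ of the best approximation of the same multilinear rank~\cite{DeL00,Gra10}, and Fahrbach and Ghadiri~\cite{FG25} proved that this factor is tight. We are not aware of a corresponding result for~\eqref{decomp}, beyond the factor $\sqrt5$ that follows from the triangle inequality (see Subsection~\ref{sec:problem}).

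In this paper we determine the loss for third-order tensors. Let $C_d$ be the smallest constant such that
\begin{equation}\label{Cd}
\|\calA-\tilde\calA_r\|^2\leq C_d\,\varepsilon_r^2(\calA)
\end{equation}
holds for all $n$, all $1\leq r\leq n$, all $\calA$ of order $d$, and all globally optimal decompositions~\eqref{decomp}. We prove that
\begin{equation}\label{main}
C_3=\frac52,\qquad\text{and}\qquad 2-\frac1d\leq C_d\leq2+\frac1{2^{d-1}-2}\quad\text{for }d\geq4.
\end{equation}
Thus, in contrast to the HOSVD, order three is the worst one, and $C_d\to2$. The exact value of $C_d$ for $d\geq4$ remains open. The value $5/2$ is not caused by a poor choice among several maximizers. Any smaller constant fails on an open set of tensors for every global maximizer, and on that set the algorithm from~\cite{BK} finds a global maximizer.

We also compare $\tilde\calA_r$ with approximations that have no orthogonality constraints. Let $\delta_r(\calA)$ be the distance from $\calA$ to the tensors of multilinear rank at most $(r,\ldots,r)$, and let $\off(\calS)$ be the norm of the off-diagonal part of $\calS$. For any orthogonal matrices in~\eqref{decomp}, optimal or not, we show that
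\begin{equation}\label{main2}
\|\calA-\tilde\calA_r\|^2\leq\delta_r^2(\calA)+\frac d{d-1}\off^2(\calS).
\end{equation}
For every $d\geq3$ neither coefficient can be lowered, even for globally optimal decompositions. In fact, we find all pairs of coefficients for which such a bound holds independently of $n$ and $r$.

Finally, we show that~\eqref{Cd} does not extend to the limits of the algorithm from~\cite{BK}. At stationary points there is no finite constant. For $d=3$ and $4\leq r\leq n$, the ratio of the squared errors exceeds $r/2$ on an open set of inputs, for both initializations considered in~\cite{BK}.

Section~\ref{sec:setting} contains the definitions and recalls the algorithm. The upper bounds are proved in Section~\ref{sec:bounds} and the lower bounds in Section~\ref{sec:examples}. Section~\ref{sec:algorithm} is devoted to the approximations that the algorithm computes.

\section{Truncated orthogonal tensor decomposition}\label{sec:setting}

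\subsection{Preliminaries and notation}

All tensors are real, of order $d\geq3$, with all modes of size $n$. As in~\cite{KB09}, a mode-$m$ \emph{fiber} of $\calX$ is a vector obtained by varying only the $m$th index. These fibers are the columns of the \emph{matricization} $X_{(m)}$, and the product $\calX\times_mM$ has the matricization $MX_{(m)}$. By $\|\cdot\|$ we denote the Frobenius norm of a tensor and the Euclidean norm of a vector. The standard basis vectors are $e_i$, the all-ones vector is $\one$, and $\one_P$ is the indicator of a set $P$.

The tensor $\diag(\calX)$ keeps the entries of $\calX$ at the positions $(i,\ldots,i)$ and is zero elsewhere. The \emph{off-norm} is the seminorm $\off(\calX)=\|\calX-\diag(\calX)\|$. The diagonal entries of $\calS$ and $\calB$ are abbreviated to $s_i$ and $b_i$.

We use two sets of low-rank tensors. The set $\mathbb{M}_r$ consists of the tensors whose $d$ matricizations all have rank at most $r$. It contains every sum of $r$ rank-one tensors. The set $\mathbb{D}_r\subseteq\mathbb{M}_r$ consists of the \emph{completely orthogonal} sums
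\begin{equation}\label{odeco}
\calB=\sum_{j=1}^r\sigma_j\,u_j^{(1)}\otimes\cdots\otimes u_j^{(d)},
\end{equation}
where $\sigma_j\in\RR$ and $u_1^{(m)},\ldots,u_r^{(m)}$ are orthonormal for each $m$. The distances
$$\delta_r(\calA)=\min_{\calB\in\mathbb{M}_r}\|\calA-\calB\|,\qquad\varepsilon_r(\calA)=\min_{\calB\in\mathbb{D}_r}\|\calA-\calB\|$$
are continuous in $\calA$ and invariant under orthogonal transformations in each mode.

\subsection{Problem description}\label{sec:problem}

A \emph{core} of $\calA$ is any tensor $\calS=\calA\times_1U_1^T\cdots\times_dU_d^T$ with $U_1,\ldots,U_d$ in the orthogonal group $O_n$. The objective function is
$$f_\calA(U_1,\ldots,U_d)=\|\diag(\calA\times_1U_1^T\cdots\times_dU_d^T)\|^2.$$
We call $\calS$ \emph{maximally diagonal} if $(I,\ldots,I)$ is a global maximizer of $f_\calS$. Hence, the maximally diagonal cores of $\calA$ are those given by the global maximizers of $f_\calA$.

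Let $\tail_r(\calS)$ be the sum of the $n-r$ smallest numbers among $s_1^2,\ldots,s_n^2$. The error $\err_r(\calS)=\|\calA-\tilde\calA_r\|$ of the approximation obtained from a core $\calS$ satisfies
\begin{equation}\label{err}
\err_r^2(\calS)=\off^2(\calS)+\tail_r(\calS).
\end{equation}
The vectors in~\eqref{odeco} can be completed to orthonormal bases, and the best coefficients $\sigma_j$ are then diagonal entries of the corresponding core. Therefore $\varepsilon_r(\calA)$ is the minimum of $\err_r$ over all cores of $\calA$, cf.~\cite{CS09}. In particular,
\begin{equation}\label{offeps}
\off(\calS)=\varepsilon_n(\calA)\leq\varepsilon_r(\calA)\quad\text{for a maximally diagonal core }\calS.
\end{equation}
The Eckart--Young theorem, applied to a matricization of $\diag(\calS)$, gives $\tail_r(\calS)\leq\|\diag(\calS)-\calB\|^2$ for all $\calB\in\mathbb{M}_r$. So $\tail_r(\calS)\leq(\off(\calS)+\varepsilon_r(\calA))^2$, and we get the elementary bound $C_d\leq5$.

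\subsection{Jacobi-type algorithm}\label{sec:jacobi}

We recall~\cite[Algorithm 2.1]{BK}, for $d=3$. With the current core $\calS$ one associates the skew-symmetric matrix $\Lambda^{(1)}$ with the entries
$$\Lambda^{(1)}_{ij}=s_{jjj}s_{ijj}-s_{iii}s_{jii},$$
and the analogous matrices $\Lambda^{(2)}$, $\Lambda^{(3)}$ for the other two modes. The gradient of $f_\calA$ with respect to $U_m$ is $U_m\Lambda^{(m)}$. The algorithm visits the pairs $(i,j)$, $i<j$, in a fixed cyclic order. For each pair it takes $m=1,2,3$ in turn and checks the condition
\begin{equation}\label{pivot}
2|\Lambda^{(m)}_{ij}|\geq\eta\|\Lambda^{(m)}\|_2,
\end{equation}
where $0<\eta\leq2/n$ is a parameter. If~\eqref{pivot} holds, then $U_m$ is multiplied from the right by the rotation in the $(i,j)$ plane whose angle $\phi\in(-\pi/2,\pi/2]$ maximizes $f_\calA$.

The \emph{identity initialization} is $U_1=U_2=U_3=I$. In the \emph{HOSVD initialization} the columns of $U_m$ are the left singular vectors of $A_{(m)}$, ordered by decreasing singular values.

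\section{Error bounds}\label{sec:bounds}

The upper bounds in~\eqref{main} and~\eqref{main2} are contained in the following theorem.

\begin{Theorem}\label{tm:upper}
Let $\calS$ be any core of a tensor $\calA$ of order $d\geq3$, and let $1\leq r\leq n$. Then
\begin{align}
\err_r^2(\calS)&\leq\beta\,\delta_r^2(\calA)+\Big(1+\frac{\beta}{d\beta-1}\Big)\off^2(\calS)\quad\text{for all }\beta\geq1,\label{upperM}\\
\err_r^2(\calS)&\leq\varepsilon_r^2(\calA)+\Big(1+\frac1{2^{d-1}-2}\Big)\off^2(\calS).\label{upperD}
\end{align}
If $\calS$ is maximally diagonal, then
\begin{equation}\label{upperC}
\err_r^2(\calS)\leq\Big(2+\frac1{2^{d-1}-2}\Big)\varepsilon_r^2(\calA).
\end{equation}
\end{Theorem}

The proof rests on the fact that a tensor of rank $r$ cannot spread its diagonal over more than $r$ positions without having large off-diagonal entries. We say that $\calB$ is \emph{$(K,r)$-concentrated} if there are $\theta_1,\ldots,\theta_n\in[0,1]$ such that $\sum_i\theta_i\leq r$, $\theta_i>0$ whenever $b_i\neq0$, and
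\begin{equation}\label{conc}
K\sum_{i:\,b_i\neq0}b_i^2\Big(\frac1{\theta_i}-1\Big)\leq\off^2(\calB).
\end{equation}
Such weights are familiar from the variational form of the $k$-support norm~\cite{AFS12,MPS14}. Lemma~\ref{lm:reduction} turns~\eqref{conc} into an error bound, while Lemmas~\ref{lm:tucker} and~\ref{lm:odeco} provide $K$ for the two sets of low-rank tensors.

\begin{Lemma}\label{lm:reduction}
Let $\calB$ be $(K,r)$-concentrated, $K>1$. For every tensor $\calS$ and every $\beta\geq1$,
$$\tail_r(\calS)\leq\beta\|\calS-\calB\|^2+\frac{\beta}{K\beta-1}\off^2(\calS).$$
\end{Lemma}

\begin{proof}
The sum $\sum_i\theta_is_i^2$ is at most the sum of the $r$ largest numbers $s_i^2$. Thus $\tail_r(\calS)\leq\sum_i(1-\theta_i)s_i^2$. If $b_i\neq0$, then
$$(s_i-b_i)^2+b_i^2\Big(\frac1{\theta_i}-1\Big)-(1-\theta_i)s_i^2=\frac{(\theta_is_i-b_i)^2}{\theta_i}\geq0,$$
and if $b_i=0$, then $(1-\theta_i)s_i^2\leq(s_i-b_i)^2$. Summing over $i$ and using~\eqref{conc}, we obtain
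\begin{equation}\label{tailB}
\tail_r(\calS)\leq\|\diag(\calS-\calB)\|^2+\frac1K\off^2(\calB).
\end{equation}
Set $\alpha=\beta/(K\beta-1)$, so that $1/\alpha+1/\beta=K$. The triangle and Cauchy--Schwarz inequalities give
$$\off^2(\calB)\leq\big(\off(\calS-\calB)+\off(\calS)\big)^2\leq K\big(\beta\off^2(\calS-\calB)+\alpha\off^2(\calS)\big).$$
We insert this into~\eqref{tailB} and use $\beta\geq1$.
\end{proof}

\begin{Lemma}\label{lm:tucker}
Every $\calB\in\mathbb{M}_r$ is $(d,r)$-concentrated.
\end{Lemma}

\begin{proof}
Let $P_m$ be the orthogonal projector onto the column space of $B_{(m)}$. Set $p_{im}=\|P_me_i\|^2$ and $\theta_i=\frac1d\sum_mp_{im}$. Then $\theta_i\in[0,1]$, and $\sum_i\theta_i\leq r$ because each $P_m$ has rank at most $r$.

Let $b_i\neq0$, and let $z$ be the mode-$m$ fiber of $\calB$ through the position $(i,\ldots,i)$. Since $z=P_mz$, we have $b_i^2=\langle z,P_me_i\rangle^2\leq p_{im}\|z\|^2$. Hence $p_{im}>0$, and the squares of the off-diagonal entries in $z$ sum to at least $b_i^2(1/p_{im}-1)$. For $d\geq3$, an off-diagonal position belongs to at most one of these fibers, as it determines both $i$ and $m$. By the convexity of $p\mapsto1/p$,
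$$\off^2(\calB)\geq\sum_{i:\,b_i\neq0}b_i^2\sum_{m=1}^d\Big(\frac1{p_{im}}-1\Big)\geq d\sum_{i:\,b_i\neq0}b_i^2\Big(\frac1{\theta_i}-1\Big).\qedhere$$
\end{proof}

The preceding proof assigns to the index $i$ only the positions in which $i$ occurs at least $d-1$ times. The next one is modeled on assigning to $i$ all positions in which it has the majority. For $d=3$ the two constants agree.

\begin{Lemma}\label{lm:odeco}
Every $\calB\in\mathbb{D}_r$ is $(2^{d-1}-1,r)$-concentrated.
\end{Lemma}

\begin{proof}
Set $K=2^{d-1}-1$. Let $\omega_k=\binom dk$ for $1\leq k<d/2$, and $\omega_{d/2}=\frac12\binom d{d/2}$ if $d$ is even. These numbers sum to $K$. For $t\geq0$ and $0<p\leq1$ define
$$\psi(t)=\frac1K\sum_{1\leq k\leq d/2}\omega_kt^k,\qquad h(p)=\frac1{1+\psi\big(\frac{1-p}p\big)},\qquad g(p)=p^d\Big(\frac K{h(p)}-(K-1)\Big),$$
and let $h(0)=g(0)=0$. First we show that, for nonnegative numbers $p_i$,
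\begin{equation}\label{gh}
\sum_ip_i\leq1\quad\text{implies}\quad\sum_ig(p_i)\leq1\quad\text{and}\quad\sum_ih(p_i)\leq1.
\end{equation}

We have $g(p)=p^d+\sum_k\omega_kp^{d-k}(1-p)^k$. Consider $d$ independent draws, each giving the value $i$ with probability $p_i$. Award one point to a value drawn more than $d/2$ times, and half a point to a value drawn exactly $d/2$ times. The expected award of $i$ is $g(p_i)$, and at most one point is awarded in total. This proves~\eqref{gh} for $g$.

With $t=(1-p)/p$, the quotient $p/h(p)=(1+\psi(t))/(1+t)$ is a convex combination of the functions $(1+t^k)/(1+t)$, $k\geq1$. They are nondecreasing for $t\geq1$ and equal to one at $t=1$. So, on $(0,1/2]$, the function $h(p)/p$ is nondecreasing and at most one. This proves~\eqref{gh} for $h$ when all $p_i\leq1/2$. The case where some $p_i=1$ is trivial. Otherwise, let $1/2<p_1<1$. The monotonicity of $h(p)/p$ gives $\sum_{i>1}h(p_i)\leq h(1-p_1)$. For $t=(1-p_1)/p_1$,
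$$h(p_1)+h(1-p_1)=\frac1{1+\psi(t)}+\frac1{1+\psi(1/t)}\leq1,$$
because $\psi(t)\psi(1/t)\geq1$ by the Cauchy--Schwarz inequality. Thus~\eqref{gh} holds.

Now write $\calB$ as in~\eqref{odeco} and set
$$p_{ij}=\frac1d\sum_{m=1}^d\langle u_j^{(m)},e_i\rangle^2,\qquad c_{ij}=|\sigma_j|\,p_{ij}^{d/2},\qquad\theta_i=\sum_{j=1}^rh(p_{ij}).$$
All row and column sums of the $n\times r$ matrix $(p_{ij})$ are at most one. By~\eqref{gh}, $\theta_i\leq1$ and $\sum_i\theta_i\leq r$. The inequality of arithmetic and geometric means gives $|b_i|\leq\sum_jc_{ij}$. In particular, $b_i\neq0$ implies $\theta_i>0$. For such $i$ we have $K/\theta_i-(K-1)>0$ and, with the sums taken over those $j$ for which $p_{ij}>0$,
\begin{align*}
b_i^2\Big(\frac K{\theta_i}-(K-1)\Big)&\leq\frac K{\theta_i}\Big(\sum_jc_{ij}\Big)^2-(K-1)\Big(\sum_jc_{ij}\Big)^2\\
&\leq K\sum_j\frac{c_{ij}^2}{h(p_{ij})}-(K-1)\sum_jc_{ij}^2=\sum_j\sigma_j^2g(p_{ij}).
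\end{align*}
The second step uses the Cauchy--Schwarz inequality for the first term and $c_{ij}\geq0$ for the second. We sum over $i$ and apply~\eqref{gh} to get
$$\|\diag(\calB)\|^2+K\sum_{i:\,b_i\neq0}b_i^2\Big(\frac1{\theta_i}-1\Big)\leq\sum_{j=1}^r\sigma_j^2=\|\calB\|^2,$$
which is~\eqref{conc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:upper}]
Recall that $\delta_r(\calS)=\delta_r(\calA)$ and $\varepsilon_r(\calS)=\varepsilon_r(\calA)$. Take $\calB\in\mathbb{M}_r$ closest to $\calS$. Then~\eqref{upperM} follows from~\eqref{err} and Lemmas~\ref{lm:reduction} and~\ref{lm:tucker}. In the same way we get~\eqref{upperD}, taking $\calB\in\mathbb{D}_r$ closest to $\calS$ and using Lemma~\ref{lm:odeco} and $\beta=1$. Relations~\eqref{upperD} and~\eqref{offeps} give~\eqref{upperC}.
\end{proof}

\section{Extremal examples}\label{sec:examples}

In each of the following examples the main task is to control the global maximum of the objective function.

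\subsection{Third-order tensors}

\begin{Theorem}\label{tm:sharp3}
For all $n>r\geq1$ there is a symmetric, maximally diagonal tensor $\calS\in\RR^{n\times n\times n}$ such that $\err_r^2(\calS)=\frac52\,\varepsilon_r^2(\calS)>0$. Consequently, $C_3=\frac52$.
\end{Theorem}

We use the following family of tensors. Its member of size $2\times2\times2$ with one block is an endpoint of the family of maximally diagonal tensors described in~\cite[Theorems 3.13 and 5.3]{LUC19}.

\begin{Lemma}\label{lm:family}
Partition $\{1,\ldots,n\}$ into blocks $P$, and assign a real number $\lambda_P$ to each block. Define $\calS\in\RR^{n\times n\times n}$ by
$$s_{iii}=\lambda_P,\qquad s_{jii}=s_{iji}=s_{iij}=\frac{\lambda_P}3,\qquad i\in P,\ j\in P\setminus\{i\},$$
with all other entries equal to zero. Then $\calS$ is maximally diagonal.
\end{Lemma}

\begin{proof}
We have $\calS=\frac13(\calS_1+\calS_2+\calS_3)$, where
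$$\calS_1=\sum_P\lambda_P\sum_{i\in P}\one_P\otimes e_i\otimes e_i,$$
and $\calS_2$, $\calS_3$ have the factor $\one_P$ in the second and third mode, respectively. For unit vectors $u,v,w$ we have $\sum_i|v_iw_i|\leq1$, so
$$\langle\calS_1,u\otimes v\otimes w\rangle^2\leq\max_P\lambda_P^2\langle\one_P,u\rangle^2\leq\sum_P\lambda_P^2\langle\one_P,u\rangle^2.$$
Summation over the columns of three orthogonal matrices gives $f_{\calS_1}\leq\sum_P\lambda_P^2|P|=\|\diag(\calS)\|^2$. The same bound holds for $\calS_2$ and $\calS_3$. Since $f_\calX$ is a convex function of $\calX$, it holds for $\calS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:sharp3}]
In Lemma~\ref{lm:family} take the block $\{1,2\}$ and the singletons $\{3\},\ldots,\{r+1\}$ with $\lambda_P=1$. Let the remaining indices be singletons with $\lambda_P=0$. The leading $2\times2\times2$ subtensor has the slices
$$\begin{bmatrix}1&1/3\\1/3&1/3\end{bmatrix},\qquad\begin{bmatrix}1/3&1/3\\1/3&1\end{bmatrix}.$$
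Here $\off^2(\calS)=2/3$ and $\tail_r(\calS)=1$, so $\err_r^2(\calS)=5/3$. Let $x=(e_1+e_2)/\sqrt2$ and
$$\calB=\sqrt2\,x^{\otimes3}+\sum_{i=3}^{r+1}e_i^{\otimes3}\in\mathbb{D}_r.$$
All eight entries of the leading subtensor of $\calB$ are equal to $1/2$. Hence $\|\calS-\calB\|^2=2\cdot\frac14+6\cdot\frac1{36}=\frac23$. By~\eqref{offeps}, $\varepsilon_r^2(\calS)=2/3$. Together with~\eqref{upperC}, this gives $C_3=5/2$.
\end{proof}

\begin{Remark}
If one measures the retained norm instead of the error, no constant independent of $n$ exists. For a maximally diagonal core, \eqref{offeps} gives
$$\|\tilde\calA_r\|^2\geq\frac rn\|\diag(\calS)\|^2\geq\frac rn\big(\|\calA\|^2-\varepsilon_r^2(\calA)\big).$$
Equality holds for all $r$ when $\calA=\calS$ is the tensor from Lemma~\ref{lm:family} with a single block and $\lambda_P=1$. Indeed, $\|\tilde\calA_r\|^2=r$, whereas $\langle\calS,x^{\otimes3}\rangle^2=n$ for $x=\one/\sqrt n$.
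\end{Remark}

\subsection{Higher-order tensors}

In the next example $d$ small entries compete for the diagonal with one large entry, which shares one index with each of them.

\begin{Theorem}\label{tm:sharpd}
For every $d\geq4$ there is a maximally diagonal tensor $\calS$ of order $d$, with $n=d$, such that $\err_1^2(\calS)=2-\frac1d$ and $\varepsilon_1(\calS)=1$. Consequently, $C_d\geq2-\frac1d$.
\end{Theorem}

\begin{proof}
Label the coordinates in mode $l$ by $1,\ldots,d$, and then rename the label $l$ to $0$. In this labeling the $m$th diagonal position has the index $0$ in mode $m$ and the index $m$ in all other modes. Let $\calS$ have the entry $1/\sqrt d$ at each diagonal position, the entry $1$ at the off-diagonal position $(0,\ldots,0)$, and zeros elsewhere. Then $\|\diag(\calS)\|=\off(\calS)=1$ and $\err_1^2(\calS)=2-1/d$. Keeping only the entry $1$ shows that $\varepsilon_1(\calS)\leq1$. In view of~\eqref{offeps}, it remains to prove that $f_\calS\leq1$. This follows by summation over columns once we show that all unit vectors $x^{(1)},\ldots,x^{(d)}$ satisfy
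\begin{equation}\label{pointwise}
\langle\calS,x^{(1)}\otimes\cdots\otimes x^{(d)}\rangle^2\leq\frac1d\sum_{m=1}^da_m^2,\qquad a_m=|x_0^{(m)}|.
\end{equation}

Set $t_m=\prod_{l\neq m}|x_m^{(l)}|$ and $z_m=\prod_{l\neq m}a_l$. Since $a_mz_m=a_1\cdots a_d$ for every $m$,
$$|\langle\calS,x^{(1)}\otimes\cdots\otimes x^{(d)}\rangle|\leq\frac1{\sqrt d}\sum_{m=1}^da_m\Big(t_m+\frac{z_m}{\sqrt d}\Big).$$
By the Cauchy--Schwarz inequality, it suffices to show that $\sum_m(t_m+z_m/\sqrt d)^2\leq1$.

Let $\xi_1,\ldots,\xi_d$ be independent random labels with $\PP(\xi_l=k)=(x_k^{(l)})^2$. Let $T_m$, $Z_m$, $Y_m$ be the events that the set $\{\xi_l:l\neq m\}$ is equal to $\{m\}$, $\{0\}$, $\{0,m\}$, respectively. Then $\PP(T_m)=t_m^2$ and $\PP(Z_m)=z_m^2$. The event $Y_m$ consists of $2^{d-1}-2$ patterns of $(\xi_l)_{l\neq m}$. We pair them by exchanging $0$ and $m$. The two probabilities in each pair have the product $t_m^2z_m^2$, so $\PP(Y_m)\geq(2^{d-1}-2)t_mz_m$. Therefore $\sum_m(t_m+z_m/\sqrt d)^2$ is at most the expectation of
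$$\Xi=\sum_m\one_{T_m}+\frac1d\sum_m\one_{Z_m}+\frac2{\sqrt d\,(2^{d-1}-2)}\sum_m\one_{Y_m}.$$
If some $T_m$ occurs, none of the other $3d-1$ events does, and $\Xi=1$. If all $\xi_l$ are zero, only the events $Z_m$ occur, and again $\Xi=1$. In all other cases at most one $Z_m$ occurs, and
$$\Xi\leq\frac1d+\frac{2\sqrt d}{2^{d-1}-2}\leq\frac14+\frac23<1.$$
This proves~\eqref{pointwise}.
\end{proof}

\subsection{Comparison with the multilinear rank}

The family of bounds~\eqref{upperM} is optimal in every order.

\begin{Theorem}\label{tm:sharpM}
Fix $d\geq3$ and $\beta,\gamma\geq0$. The inequality
\begin{equation}\label{linear}
\err_r^2(\calS)\leq\beta\,\delta_r^2(\calS)+\gamma\off^2(\calS)
\end{equation}
holds for all $n\geq r\geq1$ and all maximally diagonal tensors $\calS$ of order $d$ if and only if
$$\beta\geq1\quad\text{and}\quad\gamma\geq1+\frac\beta{d\beta-1}.$$
\end{Theorem}

For a fixed $0<c<1$ we will use
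$$x=\frac{\one}{\sqrt n},\qquad M=I-cxx^T,\qquad\kappa=2c-c^2,$$
so that $M^2=I-\kappa xx^T$. By $\|\cdot\|_d$ we denote the $\ell_d$-norm of a vector, and $o(1)$ refers to $n\to\infty$.

\begin{Lemma}\label{lm:loss}
Uniformly over all orthonormal vectors $u_1,\ldots,u_{n-1}\in\RR^n$,
$$\sum_{j=1}^{n-1}\big(1-\|Mu_j\|_d^{2d}\big)\geq2dc-o(1).$$
\end{Lemma}

\begin{proof}
Let $\mu_j$ be the largest modulus of an entry of $Mu_j$. Since $\|Mu_j\|\leq1$, all terms of the sum are nonnegative and
$$\|Mu_j\|_d^d\leq\min\big\{\mu_j,\ \mu_j^d+(1-\mu_j^2)^{d/2}\big\}.$$
Fix $0<\tau<2d$. Because $d/2>1$, there is $0<\rho<1/4$, independent of $n$, such that
$$1-\big(\mu^d+(1-\mu^2)^{d/2}\big)^2\geq\tau(1-\mu)\quad\text{for }1-\rho\leq\mu\leq1.$$
Let $J=\{j:\mu_j\geq1-\rho\}$ and $k=|J|$. Each index outside $J$ contributes at least $\rho$ to the sum. Hence we may assume that $k\geq n-1-2d/\rho$.

For $j\in J$ choose $i(j)$ with $|\langle Me_{i(j)},u_j\rangle|=\mu_j$. These indices are distinct, since $\sum_j\langle Me_i,u_j\rangle^2\leq1$ for every $i$, while $\mu_j^2>1/2$. Let $N$ be the $n\times k$ matrix with the columns $Me_{i(j)}$. Then $\sum_{j\in J}\mu_j=\operatorname{tr}(Q^TN)$, where $Q$ has the orthonormal columns $\pm u_j$. This trace is at most the sum of the singular values of $N$. As $N^TN=I-\frac\kappa n\one\one^T$, that sum is $k-1+\sqrt{1-\kappa k/n}$. So the indices from $J$ contribute at least
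$$\tau\sum_{j\in J}(1-\mu_j)\geq\tau\big(1-\sqrt{1-\kappa k/n}\big)=\tau c-o(1).$$
The assertion follows because $\tau<2d$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:sharpM}]
The conditions are sufficient by~\eqref{upperM}. A diagonal tensor with more than $r$ nonzero entries has $\off(\calS)=0$, $\err_r(\calS)>0$ and $\delta_r(\calS)\leq\err_r(\calS)$. Thus $\beta\geq1$ is necessary. Given $\beta\geq1$, set
$$c=1-\frac1{d\beta},\qquad r=n-1,\qquad\calA=\sum_{i=1}^n(Me_i)^{\otimes d}.$$
Using $d\geq3$, we calculate
\begin{align*}
\|\calA\|^2&=n\Big(1-\frac\kappa n\Big)^d+n(n-1)\Big(-\frac\kappa n\Big)^d=n-d\kappa+o(1),\\
\|\diag(\calA)\|^2&=n\Big(\Big(1-\frac cn\Big)^d+(n-1)\Big(-\frac cn\Big)^d\Big)^2=n-2dc+o(1).
\end{align*}
Multiplication by $P=I-xx^T$ in all modes is an orthogonal projection. It maps $\calA$ to $\sum_i(Pe_i)^{\otimes d}\in\mathbb{M}_{n-1}$, whose squared norm is $n-d+o(1)$. Therefore
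\begin{equation}\label{deltaex}
\delta_{n-1}^2(\calA)\leq d(1-\kappa)+o(1)=d(1-c)^2+o(1).
\end{equation}

Let $\calS$ be a maximally diagonal core of $\calA$, ordered so that $s_n^2$ is the smallest, and let $u_j^{(m)}$ be the columns of the corresponding matrices $U_m$. By H\"older's inequality and the inequality of arithmetic and geometric means,
$$s_j^2=\Big(\sum_{i=1}^n\prod_{m=1}^d(Mu_j^{(m)})_i\Big)^2\leq\frac1d\sum_{m=1}^d\|Mu_j^{(m)}\|_d^{2d}\leq1.$$
Maximality and Lemma~\ref{lm:loss} give
$$n-2dc+o(1)=\|\diag(\calA)\|^2\leq\|\diag(\calS)\|^2\leq s_n^2+n-1-2dc+o(1).$$
It follows that $\tail_{n-1}(\calS)=s_n^2\to1$ and $\|\diag(\calS)\|^2=n-2dc+o(1)$. Hence $\off^2(\calS)\to2dc-d\kappa=dc^2$. If~\eqref{linear} holds, then~\eqref{err} and~\eqref{deltaex} yield, in the limit,
$$dc^2+1\leq\beta d(1-c)^2+\gamma dc^2=1-c+\gamma dc^2.$$
That is, $\gamma\geq1+1/(dc)=1+\beta/(d\beta-1)$.
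\end{proof}

\section{Approximations computed by the algorithm}\label{sec:algorithm}

In this section $d=3$, and the algorithm is the one from Subsection~\ref{sec:jacobi}. The first theorem shows that the constant $5/2$ cannot be improved for generic tensors, or by a better choice of the global maximizer. The second one shows what can happen at a local maximizer. A maximizer is \emph{nondegenerate} if the Hessian of $f_\calA$ on $O_n\times O_n\times O_n$ is negative definite there. Both theorems hold for all cyclic pivot strategies and all $0<\eta\leq2/n$.

\begin{Theorem}\label{tm:open}
Let $n>r\geq1$ and $0<\gamma<\frac52$. There is a nonempty open set of tensors $\calA\in\RR^{n\times n\times n}$ for which the algorithm with the identity initialization converges to a global maximizer of $f_\calA$, and every maximally diagonal core $\calS$ of $\calA$ satisfies $\err_r^2(\calS)>\gamma\,\varepsilon_r^2(\calA)$.
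\end{Theorem}

\begin{Theorem}\label{tm:local}
Let $n\geq r\geq4$, let $q$ be the largest power of two not exceeding $r$, and let $0<\gamma<q$. There is a nonempty open set of tensors $\calA\in\RR^{n\times n\times n}$ for which the algorithm, with either the identity or the HOSVD initialization, converges to a nondegenerate local maximizer whose core $\calS$ satisfies $\err_r^2(\calS)>\gamma\,\varepsilon_r^2(\calA)$. In particular, one can take $\gamma=r/2$.
\end{Theorem}

We need two lemmas. The first is a local convergence result, in which the condition~\eqref{pivot} is used in the manner of~\cite{IAV13,LUC18,BK}. The second is a Hessian computation. For symmetric tensors and symmetric transformations, a similar one is found in~\cite[Section 4]{LUC19}.

\begin{Lemma}\label{lm:trap}
Let $(I,I,I)$ be a nondegenerate local maximizer of $f_{\calA_0}$. There is a neighborhood $\Omega$ of $(I,I,I)$ such that, for all $\calA$ close enough to $\calA_0$, the function $f_\calA$ has exactly one stationary point in $\Omega$. This point is a nondegenerate local maximizer, it depends continuously on $\calA$, and the algorithm with the identity initialization converges to it.
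\end{Lemma}

\begin{proof}
Along a rotation in mode $m$ and the plane $(i,j)$, the objective function has the form
$$a+b\cos2\phi+c\sin2\phi,\qquad|c|=|\Lambda^{(m)}_{ij}|.$$
Its second derivative at $\phi=0$ is $-4b$. By the implicit function theorem and continuity, we can choose a closed ball $\Omega$ around $(I,I,I)$ and a number $b_0>0$ such that the following holds for all $\calA$ near $\calA_0$. The assertions about the stationary point, other than convergence, are true; $b\geq b_0$ for every rotation at every point of $\Omega$; and $f_\calA<f_\calA(I,I,I)$ on the boundary of $\Omega$.

Since $b>0$, the chosen angle is $\phi_*=\frac12\arctan(c/b)$, and $f_\calA$ does not decrease along the arc from $0$ to $\phi_*$. So no arc reaches the boundary, and all iterates stay in $\Omega$. A rotation increases $f_\calA$ by $c^2/(\sqrt{b^2+c^2}+b)$. The increments are summable and their denominators are bounded. Therefore $c\to0$ along the rotations that are performed, and the distance between consecutive iterates tends to zero.

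Suppose that a subsequence of iterates converges to a point where $\Lambda^{(m)}\neq0$ for some $m$. Let $\Lambda^{(m)}_{ij}$, $i<j$, be an entry of largest modulus at that point. Then
$$\eta\|\Lambda^{(m)}\|_2\leq\frac2n\sqrt{n(n-1)}\,|\Lambda^{(m)}_{ij}|<2|\Lambda^{(m)}_{ij}|.$$
Thus, in a neighborhood of that point, \eqref{pivot} holds and $|\Lambda^{(m)}_{ij}|$ is bounded away from zero. Each member of the subsequence is followed, within one cycle, by a visit to the pair $(i,j)$ in mode $m$. The iterates at these visits converge to the same point. Hence infinitely many rotations are performed with $|c|$ bounded away from zero, which is a contradiction. So every accumulation point is stationary, and there is only one such point in the compact set $\Omega$.
\end{proof}

\begin{Lemma}\label{lm:hessian}
Suppose that all entries of $\calS\in\RR^{n\times n\times n}$ with exactly two equal indices are zero. Let $\nu_i$ be the largest spectral norm of the slices $\calS(i,:,:)$, $\calS(:,i,:)$, $\calS(:,:,i)$ with the $i$th row and column removed. If $s_i>2\nu_i$ for all $i$, then $(I,I,I)$ is a nondegenerate local maximizer of $f_\calS$.
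\end{Lemma}

\begin{proof}
Let $X,Y,Z$ be skew-symmetric matrices, not all zero. Their $i$th columns $x_i,y_i,z_i$ are orthogonal to $e_i$, and $(X^2)_{ii}=-\|x_i\|^2$, with the same relation for $Y$ and $Z$. All three fibers of $\calS$ through $(i,i,i)$ are equal to $s_ie_i$. Hence the $i$th diagonal entry of the core at $(e^{tX},e^{tY},e^{tZ})$ is $s_i+t^2w_i+O(t^3)$, where
\begin{align*}
w_i&=-\frac{s_i}2\big(\|x_i\|^2+\|y_i\|^2+\|z_i\|^2\big)+\langle\calS,\,x_i\otimes y_i\otimes e_i+x_i\otimes e_i\otimes z_i+e_i\otimes y_i\otimes z_i\rangle\\
&\leq-\Big(\frac{s_i}2-\nu_i\Big)\big(\|x_i\|^2+\|y_i\|^2+\|z_i\|^2\big).
\end{align*}
At $t=0$ the first derivative of $f_\calS$ along this curve is zero, and the second one is $4\sum_is_iw_i<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:open}]
In the proof of Theorem~\ref{tm:sharp3}, replace the values $\lambda_P=0$, if there are any, by a small positive number. We get a maximally diagonal tensor $\calS_0$ with positive diagonal entries and $\err_r^2(\calS_0)>\gamma\varepsilon_r^2(\calS_0)$. Set $\calD=\diag(\calS_0)$ and $\calA_0=\calS_0+t\calD$, where $t>0$ is so small that $\err_r^2(\calA_0)>\gamma\varepsilon_r^2(\calA_0)$. By the triangle inequality,
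\begin{equation}\label{majorant}
\sqrt{f_{\calA_0}}\leq\sqrt{f_{\calS_0}}+t\sqrt{f_\calD}\leq\|\calD\|+t\sqrt{f_\calD}\leq(1+t)\|\calD\|,
\end{equation}
with equalities at $(I,I,I)$. So this point is a global maximizer of $f_{\calA_0}$. It is nondegenerate for $f_\calD$ by Lemma~\ref{lm:hessian}, and hence for $f_{\calA_0}$ by~\eqref{majorant}.

Let $(U,V,W)$ be any global maximizer of $f_{\calA_0}$, with the columns $u_j,v_j,w_j$. By~\eqref{majorant}, it transforms $\calD$ into a diagonal tensor. Then the matrix $\calD\times_1u_j^T$ is a multiple of $v_jw_j^T$. This matrix is diagonal, and its rank is the number of nonzero entries of $u_j$. It follows that $u_j$, $v_j$, $w_j$ are equal, up to signs, to the same basis vector. Thus the global maximizer is unique up to sign changes of columns and a common permutation of columns. These operations change neither $\err_r$ nor any of the functions $f_\calA$.

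By compactness, for $\calA$ near $\calA_0$ every global maximizer of $f_\calA$ can be moved by these operations into the set $\Omega$ from Lemma~\ref{lm:trap}. There it coincides with the limit of the algorithm. The corresponding core tends to $\calA_0$ as $\calA\to\calA_0$, so the strict inequality holds in a neighborhood of $\calA_0$.
\end{proof}

The last example is built from the addition table of a finite field, which is diagonalized by the Fourier transform. Tensors supported on Latin squares also appear, for a different purpose, in~\cite{RHST}.

\begin{proof}[Proof of Theorem~\ref{tm:local}]
Let $\mathbb{F}$ be the field with $q$ elements and take $\omega\in\mathbb{F}\setminus\{0,1\}$. Define the $q\times q\times q$ tensor $\calL$, indexed by $\mathbb{F}$, by
$$\calL_{ijk}=\begin{cases}1,&i+\omega j+(1+\omega)k=0,\\0,&\text{otherwise}.\end{cases}$$
Since $\mathbb{F}$ has characteristic two, the three coefficients are nonzero and their sum is zero. So each fiber of $\calL$ has exactly one nonzero entry, and all diagonal entries are equal to one. In particular, the entries with exactly two equal indices vanish, and $\off^2(\calL)=q^2-q$. The $q$ additive characters $\chi\colon\mathbb{F}\to\{\pm1\}$ are mutually orthogonal and
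$$\calL_{ijk}=\frac1q\sum_\chi\chi(i)\,\chi(\omega j)\,\chi((1+\omega)k).$$
Hence $\calL\in\mathbb{D}_q$.

For $0<t<1$, let $\calA_0$ be block diagonal with the following three blocks, of which the first and the last may be empty.
\begin{itemize}
\item A diagonal tensor of size $r-q$, with strictly decreasing entries greater than $q+3$.
\item The tensor $\calL$ with its diagonal replaced by strictly decreasing numbers from $(2,2+t)$.
\item A diagonal tensor of size $n-r$, with strictly decreasing entries from $(0,t)$.
\end{itemize}
In Lemma~\ref{lm:hessian} we have $\nu_i=1$ in the middle block and $\nu_i=0$ elsewhere. Thus $(I,I,I)$ is a nondegenerate local maximizer of $f_{\calA_0}$.

To estimate $\varepsilon_r(\calA_0)$, we keep the first block, replace the second by $(1+1/q)\calL$, and drop the third. The resulting tensor is in $\mathbb{D}_r$, so
$$\varepsilon_r^2(\calA_0)\leq q\Big(1-\frac1q\Big)^2+\frac{q^2-q}{q^2}+O(t)=q-1+O(t).$$
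On the other hand, $\err_r^2(\calA_0)\geq\off^2(\calA_0)=q(q-1)$. We fix $t$ so small that $\err_r^2(\calA_0)>\gamma\varepsilon_r^2(\calA_0)$. For the identity initialization the theorem now follows from Lemma~\ref{lm:trap} and continuity.

Each fiber of $\calA_0$ has at most one nonzero entry. Therefore the rows of each matricization are orthogonal, and by construction their norms are strictly decreasing. The singular values are simple, so for $\calA$ near $\calA_0$ the HOSVD factors are close to diagonal matrices with entries $\pm1$. The HOSVD core is then close to one of the finitely many tensors obtained from $\calA_0$ by changing the signs of slices. Each of them has the same values of $\err_r$ and $\varepsilon_r$ as $\calA_0$, and has $(I,I,I)$ as a nondegenerate local maximizer. The HOSVD initialization amounts to the identity initialization applied to the HOSVD core, so we conclude by applying Lemma~\ref{lm:trap} to these tensors.
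\end{proof}

\begin{Remark}
For $\calL$ itself all matrices $\Lambda^{(m)}$ vanish and all rotation angles are zero. The algorithm with the identity initialization stays at a stationary point with $\err_q^2(\calL)=q^2-q$, although $\varepsilon_q(\calL)=0$. Hence stationarity alone gives no bound of the form~\eqref{Cd}, even for $n=r=4$. We do not know whether the growth in $r$ in Theorem~\ref{tm:local} is the largest possible on open sets.
\end{Remark}

\begin{Remark}
For $r=1$ the HOSVD initialization does give a guarantee. The HOSVD truncated to multilinear rank $(1,1,1)$ keeps only the entry $s_{111}$, and its squared error is at most $3\varepsilon_1^2(\calA)$, see~\cite{DeL00,Gra10}. So the initial core satisfies $\off^2(\calS)\leq3\varepsilon_1^2(\calA)$. The algorithm never increases the off-norm, and~\eqref{upperD} gives $\err_1^2(\calS)\leq\frac{11}2\varepsilon_1^2(\calA)$ for every iterate.
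\end{Remark}

\end{document}
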